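# Competing with the Bayes-Optimal Learner in Unknown Markov Decision Processes: A Cheapest Doubling Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the information in a prior an efficient algorithm can use when it learns an infinite horizon Markov Decision Process (MDP). The Thompson Sampling algorithm TSDE of Ouyang, Gagrani, Nayyar and Jain ends an episode when a visit count doubles. We make doubling the goal of the episode. The resulting Cheapest Doubling (CD) algorithm prices each state-action pair by its posterior mean suboptimality and acquires new data at the lowest price.

For every prior on weakly communicating MDPs with $S$ states and $A$ actions, the expected regret of CD at time $T$ is at most $\tilde O(S^3A)\,(R^*+4\bar H+1/T)$. Here $R^*$ is the Bayes-optimal regret for that prior from the least favorable initial state, and $\bar H$ is the prior mean of the span truncated at $T$. The leading factor depends on neither the prior nor the span. For TSDE the corresponding factor is $\Omega(\sqrt{T/\log T})$. CD has $O(SA\log T)$ episodes and runs in polynomial time given a posterior sampler. Unless NP = RP, no such algorithm can compete with the Bayes-optimal one from a fixed initial state.

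## 1 Introduction

An agent controls a finite MDP whose transition probabilities were drawn from a known prior, and it wants to keep its total cost small. The best learning algorithm for this task solves a dynamic program whose state includes the posterior [2]. That program is exponentially large. Simpler algorithms are therefore used, and they are judged by bounds on their regret.

Optimistic algorithms [3, 4] ignore the prior and act on the most favorable model in a confidence set. When the optimal bias has span at most $H$, they now attain the minimax rate $\tilde O(\sqrt{HSAT})$ for large $T$ [5, 6].

Thompson Sampling (TS) acts on a model drawn from the posterior [7]. It is minimax optimal to leading order in finite horizon MDPs [8]. Ouyang et al. [1] treated weakly communicating MDPs with the algorithm TSDE, whose episodes end when they outgrow the previous episode or when a visit count doubles. They proved the bound $\tilde O(HS\sqrt{AT})$.

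The first argument for TS in [1] is that a prior can encode the structure of a problem. Yet the bound in [1], like the others above, describes the hardest prior. It also requires a uniform bound on the span, which Dirichlet priors generally lack [9]. This raises a question: *can an efficient episodic algorithm, with the same posterior sampler as TSDE, be nearly as good as the Bayes-optimal algorithm for each prior separately?*

The closest results concern bandits. Lai [10] found the asymptotic Bayes regret under smooth priors, and [11] gave finite-time upper bounds of the same order. Guha and Munagala [12] and Sellke and Valiant [13] compared the number of mistakes of TS with that of the optimal policy. For MDPs with Dirichlet priors, Kolter and Ng [14] approximate the Bayes-optimal value additively on all but polynomially many steps. We know of no multiplicative regret guarantee for MDPs with an arbitrary prior.

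We answer the question positively, up to a factor $\tilde O(S^3A)$ and a term for the mean span, when the benchmark starts from its least favorable state. Every learner must collect data as time passes. A small relative increase in the visit counts cannot distinguish the models that are still plausible. So the cheapest way to obtain such an increase gives a lower bound on the regret of every algorithm. Repeating that cheapest way doubles the counts, and $O(SA\log T)$ doublings exhaust the horizon.

Several ingredients are borrowed. Weighing posterior regret against information is the idea of information-directed sampling [15]. Planning toward a fictitious state that represents missing data goes back to [16, 17]. Our stopping rule is the determinant doubling of [18]. Charging each greedy phase to the whole optimum is familiar from covering problems [19].

## 2 Problem Formulation

### 2.1 Preliminaries

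The MDP has $S\ge2$ states, $A\ge2$ actions and a known cost $c(z)\in[0,1]$ for each pair $z=(s,a)$. Its transition probabilities are $\theta(y|z)$. For a function $f$ on states we write $\theta_zf=\sum_y\theta(y|z)f(y)$, and $\mathrm{Var}_{\theta_z}(f)$ for the corresponding variance.

If $\theta$ is weakly communicating, its optimal average cost $J(\theta)$ satisfies
$$J(\theta)+v(s)=\min_a\{c(s,a)+\theta_{(s,a)}v\}\tag{1}$$
for some $v$ with $\min v=0$. The span $sp(\theta)$ is the least value of $\max v$ among such solutions.

Fix a horizon $T\ge2$. Let $V_\theta$ be the optimal cost with discount factor $1-1/T$. The *loss* of $z=(s,a)$ is
$$\Delta(\theta,z)=c(z)+(1-1/T)\,\theta_zV_\theta-V_\theta(s)\in[0,T].$$

### 2.2 Competing with the Bayes-Optimal Algorithm

The true parameter $\theta_*$ has prior $\mu_1$. A learning algorithm $\phi$ chooses $a_t$ from the history $h_t$, possibly at random. We write $z_t=(s_t,a_t)$ and let $\mu_t$ be the posterior given $h_t$.

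**Assumption 1.** The MDP $\theta_*$ is weakly communicating with probability one.

The rows of $\theta_*$ may be arbitrarily correlated, and its span may be unbounded. Put $\bar H=\mathbb E\min\{sp(\theta_*),T\}$.

From initial state $x$, the expected regret and the expected loss of $\phi$ are
$$R_x(\phi)=\mathbb E\sum_{t=1}^T\big[c(z_t)-J(\theta_*)\big],\qquad G_x(\phi)=\mathbb E\sum_{t=1}^T\Delta(\theta_*,z_t).$$
Let $R_x^*$ and $G_x^*$ be their infima over all algorithms. These algorithms may depend on $\mu_1$, $x$ and $T$ and may use unlimited computation. Our benchmarks are
$$R^*=\max_xR_x^*,\qquad G^*=\max_xG_x^*.$$

Regret and loss are related by the usual discounted approximation [20, 6]. Appendix A gives the proof.

**Lemma 1.** For all $x$ and $\phi$, $|R_x(\phi)-G_x(\phi)|\le3\bar H$. Also $\Delta(\theta,z)\le2\,sp(\theta)+1$.

## 3 Cheapest Doubling

Define
$$L=\log(2S^2AT^4),\qquad r=\lceil\log_2(8S^2A)\rceil,\qquad m=7rL.$$
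Let $N_t(z)$ count the visits to $z$ before time $t$, and let $N_t(z,y)$ count those that led to $y$. Put $n_t(z)=N_t(z)+Sm$.

At the start time $t_k$ of episode $k$, the algorithm forms
$$\bar\Delta_k(z)=\int\Delta(\theta,z)\,\mu_{t_k}(d\theta),\qquad Q_k(y|z)=\frac{(N_{t_k}(z,y)-m)_+}{n_{t_k}(z)}.\tag{2}$$
Row $z$ of $Q_k$ falls short of total mass one by an amount between $Sm/n_{t_k}(z)$ and $2Sm/n_{t_k}(z)$. We regard the missing mass as a probability of termination. It is largest where there is least data. The algorithm finds the cheapest way to terminate by solving
$$W_k(s)=\min_a\big\{\bar\Delta_k(s,a)+Q_{k,(s,a)}W_k\big\}.\tag{3}$$
Let $\pi_k(s)$ be a minimizing action.

> **Algorithm 1: Cheapest Doubling (CD)**
>
> Input: $\mu_1$ and $T$. Set $t\leftarrow1$. For episodes $k=1,2,\dots$, until $t>T$:
>
> 1. Set $t_k\leftarrow t$ and compute $\pi_k$ from (2)–(3).
> 2. While $t\le T$ and $\prod_zn_t(z)<2\prod_zn_{t_k}(z)$: apply $a_t=\pi_k(s_t)$, observe $s_{t+1}$, update the counts and the posterior, and set $t\leftarrow t+1$.

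For a stationary policy $\pi$ and a loss vector $\ell\ge0$, let $w_k^\pi[\ell]$ solve
$$w(s)=\ell(s,\pi(s))+Q_{k,(s,\pi(s))}w.$$
All row sums of $Q_k$ are at most $1-1/T$, so this equation and (3) have unique solutions. The map $\ell\mapsto w_k^\pi[\ell]$ is linear and monotone, and
$$w_k^\pi[1]\le T,\qquad W_k=w_k^{\pi_k}[\bar\Delta_k]\le w_k^\pi[\bar\Delta_k].\tag{4}$$

### 3.1 Main Result

Let
$$\Lambda=40\,S^3A\,m\log_2(2T)=O\big(S^3A\log(SA)\log^2(SAT)\big).$$

**Theorem 1.** Under Assumption 1, from every initial state $x$,
$$G_x(\mathrm{CD})\le\Lambda\,(G^*+1/T),\qquad R_x(\mathrm{CD})\le\Lambda\,(R^*+4\bar H+1/T).$$

Section 4 contains the proof.

**Remark 1.** Fix $S$ and $A$, and suppose that the span has finite mean. Whatever rate of growth some algorithm achieves for the prior from all initial states, CD achieves it up to a factor $O(\log^2T)$. The rate may be bounded, logarithmic or polynomial, and it need not be known.

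**Remark 2.** On the hardest priors, Theorem 1 depends on $S$ and $A$ more heavily than the known bounds do. The two kinds of guarantee can be combined.

Suppose that $sp(\theta_*)\le H$, and that a fallback algorithm has expected loss at most $B$ for all such priors and initial states. By [6] and Lemma 1 we may take $B=\tilde O(\sqrt{HSAT}+HS^2A)$. Run CD until the running sum $\sum_t\int\Delta(\theta,z_t)\mu_t(d\theta)$ reaches $B$, and then switch to the fallback.

Let $X$ be the value of this sum when CD stops. Then $\mathbb EX$ is the expected loss before the switch, and it is at most both $G_x(\mathrm{CD})$ and $B+2H+1$. The expected loss after the switch is at most $B\,\mathbb P(X\ge B)\le\mathbb EX$. The combination therefore has expected loss at most $2\min\{G_x(\mathrm{CD}),\,B+2H+1\}$.

### 3.2 Approximation Error

The integral in (2) can be replaced by an average over posterior samples. Suppose that $\Delta(\theta_*,z)\le b$ almost surely. We may always take $b=T$, and we may take $b=2H+1$ if $sp(\theta_*)\le H$.

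**Theorem 2.** If each episode replaces $\bar\Delta_k$ by the average of $\Delta(\theta,\cdot)$ over $I$ independent samples $\theta\sim\mu_{t_k}$, then
$$R_x(\mathrm{CD})\le2\Lambda\Big(R^*+4\bar H+\frac1T+\frac{bT\log(1+SA)}{I}\Big).$$

Thus $I=\lceil bT\log(1+SA)\rceil$ makes the last term at most one. An episode solves $I$ discounted MDPs and one instance of (3), each of which is a linear program. CD therefore runs in time polynomial in $S$, $A$, $T$ and the length of the numbers it reads. Theorem 2 is proved in Appendix D.

### 3.3 The Initial State

The benchmark $R^*$ uses the least favorable initial state. This changes little if the actual initial state $s_1$ can be reached again quickly. In general it cannot be avoided.

Let $D(\theta)\in[0,\infty]$ be the maximum over starting states of the least expected time to reach $s_1$. It is at most the diameter. Put $\bar D=\mathbb E\min\{D(\theta_*),T\}$.

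**Theorem 3.**

(a) Under Assumption 1, $R^*\le R^*_{s_1}+\Lambda(\bar D+1/T)+8\bar H$.

(b) Fix $C,\epsilon>0$. Suppose that a polynomial-time algorithm $\phi$ with a posterior sampler satisfies
$$R_{s_1}(\phi)\le(SA)^C\,T^{1/2-\epsilon}\,(|R^*_{s_1}|+1)$$
for every cost and every finitely supported prior with span at most one. Then NP = RP.

The proof is in Appendix E.

## 4 Analysis

The proof of the first inequality in Theorem 1 uses only that $\Delta$ is a measurable function with values in $[0,T]$. Neither its definition nor Assumption 1 plays a role.

### 4.1 Number of Episodes

Let $K_T$ be the number of episodes, with the convention $t_{K_T+1}=T+1$.

**Lemma 2.** $K_T\le SA\log_2(2T)$.

*Proof.* The product $\prod_z\big(n_t(z)/(Sm)\big)$ starts at one and at least doubles between consecutive start times. For $t\le T$ each factor is at most $T$. Hence $2^{K_T-1}\le T^{SA}$. ∎

### 4.2 Regret Bound

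Define the confidence set
$$B_k=\Big\{\theta:\ \big|\sqrt{N_{t_k}(z,y)}-\sqrt{N_{t_k}(z)\theta(y|z)}\big|\le\sqrt L\ \text{ for all }z,y\Big\}.$$
The next lemma compares $Q_k$ with the models in $B_k$. It is proved in Appendix B.

**Lemma 3.** With probability at least $1-T^{-3}$, $\theta_*\in B_k$ for all $k\le K_T$. Moreover, every $\theta\in B_k$ satisfies the following for every $z$.

(a) $Q_k(y|z)>0$ implies $\theta(y|z)>0$, and
$$\sum_{y:\,Q_k(y|z)>0}Q_k(y|z)\Big(\frac{Q_k(y|z)}{\theta(y|z)}\Big)^{r-1}\le1.$$

(b) If $M>0$ and $0\le w\le M$, then
$$|\theta_zw-Q_{k,z}w|\le\frac{\mathrm{Var}_{\theta_z}(w)}{3M}+\frac{3MSm}{n_{t_k}(z)}.$$

As in [1, Lemma 2], the start times are stopping times, and $\mu_{t_k}$ is the conditional law of $\theta_*$ given $h_{t_k}$. The event $\{k\le K_T\}$ is determined at the start of episode $k$. Write $\|W\|_1=\sum_xW(x)$.

The key step is that the value of (3) bounds the loss of *every* learner from below.

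**Lemma 4.** For every $k$,
$$\mathbb E\big[\mathbf 1_{\{k\le K_T\}}\|W_k\|_1\big]\le4\sum_xG_x^*+\frac ST.$$

*Proof.* Choose any algorithm $\phi_x$ for each initial state $x$. Let $g_x(\theta)\ge0$ be its expected loss in a fresh run of $T$ steps from $x$ in the MDP $\theta$.

Fix $h_{t_k}$, and abbreviate $\mu=\mu_{t_k}$, $Q=Q_k$ and $B=B_k$. Put
$$\ell(z)=\int_B\Delta(\theta,z)\,\mu(d\theta),$$
and let $W$ solve (3) with $\ell$ in place of $\bar\Delta_k$. Since $\bar\Delta_k\le\ell+T\mu(B^c)$, (4) gives
$$W_k\le W+T^2\mu(B^c).\tag{5}$$

*Change of measure.* Run $\phi_x$ from $x$ with transition kernel $Q$. Denote the law of this run by $\mathbb Q$, and its states and pairs by $\tilde s_t$ and $\tilde z_t$. All losses, values and processes below are set to zero after termination. Before termination, let
$$Z_t(\theta)=\prod_{i<t}\frac{\theta(\tilde s_{i+1}|\tilde z_i)}{Q(\tilde s_{i+1}|\tilde z_i)}.$$
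For each $z$ with $\ell(z)>0$, define a probability measure on $B$ by
$$\nu_z(d\theta)=\Delta(\theta,z)\mu(d\theta)/\ell(z).$$
The action probabilities of $\phi_x$ cancel in the likelihood ratio. Discarding the models outside $B$ and the paths that are impossible under $Q$, we get
$$\int g_x\,d\mu\ \ge\ \mathbb E_{\mathbb Q}\sum_{t=1}^T\ell(\tilde z_t)\int Z_t\,d\nu_{\tilde z_t}.\tag{6}$$
Terms with $\ell(\tilde z_t)=0$ are read as zero.

*The likelihood ratios rarely become small.* By Lemma 3(a), each process
$$Y_t(z)=\int Z_t^{-(r-1)}\,d\nu_z$$
is a nonnegative $\mathbb Q$-supermartingale that starts at one. Let $\sigma$ be the first time at which some $Y_t(z)\ge2^{r-1}$, capped at $T+1$. If $t<\sigma$ and the run has not terminated, Jensen's inequality gives
$$\int Z_t\,d\nu_z\ge Y_t(z)^{-1/(r-1)}\ge\tfrac12.\tag{7}$$
By Ville's inequality, the probability that some $Y_t(z)$ ever reaches $2^{r-1}$ is at most $SA\,2^{1-r}\le1/(4S)$.

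The row sums of $Q$ are at most $T/(T+Sm)$. So the run survives $T$ transitions with probability at most
$$(1+Sm/T)^{-T}\le\frac1{1+Sm}\le\frac1{4S}.$$
Together these bounds show that the run is alive at time $\sigma$ with probability at most $1/(2S)$.

*The loss before time $\sigma$.* For every $z=(s,a)$ we have $W(s)\le\ell(z)+Q_zW$. Optional stopping therefore gives
$$\mathbb E_{\mathbb Q}\sum_{t<\sigma}\ell(\tilde z_t)\ \ge\ W(x)-\mathbb E_{\mathbb Q}W(\tilde s_\sigma)\ \ge\ W(x)-\frac{\|W\|_1}{2S}.$$
Combining this with (6) and (7) and summing over $x$, we obtain $\|W\|_1\le4\sum_x\int g_x\,d\mu$. By (5),
$$\|W_k\|_1\le4\sum_x\int g_x\,d\mu_{t_k}+ST^2\mu_{t_k}(B_k^c).$$

*Averaging over the history.* Multiply by $\mathbf 1_{\{k\le K_T\}}$ and take expectations. The function $g_x$ is nonnegative and does not depend on $h_{t_k}$, so
$$\mathbb E\Big[\mathbf 1_{\{k\le K_T\}}\int g_x\,d\mu_{t_k}\Big]=\mathbb E\big[\mathbf 1_{\{k\le K_T\}}g_x(\theta_*)\big]\le G_x(\phi_x).$$
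The remaining term has expectation at most $ST^2\cdot T^{-3}$ by Lemma 3. Taking the infimum over each $\phi_x$ completes the proof. ∎

The same quantity bounds the loss of an episode of CD from above. The proof uses Lemma 3(b) and a telescoping of variances as in [21, 6], and appears in Appendix C.

**Lemma 5.** On $\{k\le K_T\}$,
$$\mathbb E\Big[\mathbf 1_{\{\theta_*\in B_k\}}\sum_{t=t_k}^{t_{k+1}-1}\Delta(\theta_*,z_t)\ \Big|\ h_{t_k}\Big]\le10\,Sm\,\|W_k\|_1.$$

*Proof of Theorem 1.* The total loss never exceeds $T^2$. By Lemma 3, the episodes with $\theta_*\notin B_k$ contribute at most $1/T$ in expectation. Lemmas 2, 4 and 5 then give
$$G_x(\mathrm{CD})\le SA\log_2(2T)\cdot10Sm\Big(4SG^*+\frac ST\Big)+\frac1T\le\Lambda\Big(G^*+\frac1T\Big).$$
By Lemma 1, $G^*\le R^*+3\bar H$ and $R_x(\mathrm{CD})\le G_x(\mathrm{CD})+3\bar H$. The regret bound follows because $\Lambda\ge3$. ∎

## 5 Examples

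**A prior that TSDE fails to exploit.** Take states $\{0,1\}$, two actions and $c(s,a)=s$. Action 1 leads to each state with probability $1/2$. Action 2 leads to state 1 in model $\theta^0$ and to state 0 in model $\theta^1$.

In both models $v(s)=s$ solves (1). The regret is therefore within one of half the expected number of suboptimal actions. A single trial of action 2 identifies the model, so $R^*\le3/2$. Hence CD has regret $O(\log^2T)$ for every prior on these two models.

By [1, Lemma 1], TSDE has at most $K=O(\sqrt{T\log T})$ episodes. Give $\theta^1$ prior probability $p=1/(2K)$. Until TSDE samples $\theta^1$, it uses action 1 and its posterior stays fixed. With probability at least $p/2$, the true model is $\theta^1$ and is never sampled. The regret of TSDE is thus at least
$$pT/4-1=\Omega\big(\sqrt{T/\log T}\big).$$

**Randomly generated MDPs.** The simulations in [1] use independent Dirichlet$(\alpha,\dots,\alpha)$ rows with $\alpha=0.1$, $S=6$ and $A=2$. We show that $\bar H$ is bounded in $T$ whenever $\alpha(A+1)(S-1)>1$, which includes that case.

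Let $v$ solve (1) with $H=\max v>0$, and put $u=H-v$. Equation (1) gives $\theta_{(s,a)}u\le u(s)+1$ for every action. Hence
$$\theta(y|s,a)\le\frac{2(1+u(s))}{1+u(y)}.$$
For an optimal action the same bound holds with $v$ in place of $u$.

Let $x_+$ maximize $v$, let $x_-$ minimize it, and put $\mathcal S_+=\{v\ge H/2\}$. For each fixed action, consider the paths $x_+\to y$ with $y\notin\mathcal S_+$ and the paths $x_+\to y\to x_-$ with $y\in\mathcal S_+\setminus\{x_+\}$. These $S-1$ paths each have probability at most $4/H$.

Symmetrically, an optimal policy has $S-1$ such paths from $x_-$, whose transitions all start outside $\mathcal S_+$. No entry of $\theta$ is used twice, so
$$\prod_{z,y}\theta(y|z)\le(4/H)^{(A+1)(S-1)}.$$
The product on the left has finite negative moments of every order below $\alpha$. Hence $\mathbb EH<\infty$. In this environment CD has regret $O\big((1+|R^*|)\log^2T\big)$.

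## 6 Conclusion

Treating the doubling of visit counts as the objective of an episode gives an efficient algorithm that competes with the Bayes-optimal learner for every prior. It needs no uniform bound on the span and no limit on the growth of episode lengths. The comparison is made from the least favorable initial state, and Theorem 3 shows why.

Unlike TSDE, CD uses the horizon $T$. We have not shown that the factor $S^3A\log^2T$ is the best possible, and its true order for polynomial-time algorithms remains open.

## A Proof of Lemma 1

Fix $\theta$, and let $v$ solve (1) with $0\le v\le H=sp(\theta)$. The discounted Bellman operator maps $TJ+v$ to a function no larger than itself, because $v\ge0$. It maps $TJ+v-H$ to a function no smaller than itself, because $v-H\le0$. Hence
$$TJ+v-H\le V_\theta\le TJ+v.$$
Both $V_\theta$ and $TJ$ lie in $[0,T]$. So $f=V_\theta-TJ$ satisfies $|f|\le\min\{H,T\}$.

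By the definition of $\Delta$,
$$c(z)-J=\Delta(\theta,z)+f(s)-(1-1/T)\,\theta_zf.$$
This gives $\Delta\le2H+1$. Summing along the trajectory gives
$$R_x(\phi)-G_x(\phi)=\mathbb E\Big[f(s_1)-f(s_{T+1})+\frac1T\sum_{t=1}^Tf(s_{t+1})\Big],$$
whose absolute value is at most $3\bar H$. ∎

## B Proof of Lemma 3

Given $\theta_*$, generate the successive outcomes of each pair from an i.i.d. sequence. The Bernoulli divergence satisfies $\mathrm{kl}(p',p)\ge(\sqrt{p'}-\sqrt p)^2$. Chernoff's bound therefore gives, for $X\sim\mathrm{Bin}(N,p)$,
$$\mathbb P\big(|\sqrt X-\sqrt{Np}|>\sqrt L\big)\le2e^{-L}.$$
A union bound over $z$, $y$ and $1\le N\le T$ proves the first claim.

Now fix $\theta\in B_k$ and $z$. Write $N=N_{t_k}(z)$ and $n=N+Sm$. Note that $r\ge6$.

*Part (a).* If $N=0$, the row of $Q_k$ vanishes. Otherwise fix $y$, and put $X=N_{t_k}(z,y)$ and $\lambda=N\theta(y|z)$. Then
$$X\le(\sqrt\lambda+\sqrt L)^2\le(1+1/r)\lambda+(1+r)L\le(1+1/r)\lambda+m.$$
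In particular, $\lambda=0$ implies $Q_k(y|z)=0$.

For $\lambda>0$ we have $(X-m)_+/\lambda\le u$, where $u=\min\{X/\lambda,\,1+1/r\}$. Taylor's theorem on $[0,1+1/r]$ gives
$$u^r\le1+r(u-1)+\tfrac e2r^2(u-1)^2.$$
Since $u\le3/2$ and $u$ lies between $1$ and $X/\lambda$,
$$\lambda(u-1)^2\le5\lambda(\sqrt u-1)^2\le5(\sqrt X-\sqrt\lambda)^2\le5L.$$
Using $5e/2<7$ and $\lambda u\le X$, we obtain
$$\lambda\Big(\frac{(X-m)_+}{\lambda}\Big)^r\le\lambda+r(X-\lambda)+rm.$$
This also holds for $\lambda=0$ if the left side is read as zero.

Summed over $y$, the right side equals $N+rSm$. The sum in (a) is therefore at most
$$\Big(\frac Nn\Big)^r\,\frac{N+rSm}N=\frac{1+rSm/N}{(1+Sm/N)^r}\le1.$$

*Part (b).* If $N<Sm$, the left side is at most $M$ and the right side exceeds $M$.

Suppose that $N\ge Sm$, and let $\hat\theta(y)=N_{t_k}(z,y)/N$. The vector $\hat\theta-Q_{k,z}$ is nonnegative and has mass at most $2Sm/n$. Hence
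$$|\hat\theta w-Q_{k,z}w|\le2MSm/n.$$
Since $\theta\in B_k$,
$$|\hat\theta(y)-\theta(y|z)|\le2\sqrt{\theta(y|z)L/N}+L/N.$$
Center $w$ at $\theta_zw$ and apply the Cauchy–Schwarz inequality. This gives
$$|\hat\theta w-\theta_zw|\le2\sqrt{\frac{SL\,\mathrm{Var}_{\theta_z}(w)}N}+\frac{SLM}N\le\frac{\mathrm{Var}_{\theta_z}(w)}{3M}+\frac{4SLM}N.$$
Finally, $4SL/N\le8SL/n\le Sm/n$. Adding the two estimates proves (b). ∎

## C Proof of Lemma 5

Condition on $h_{t_k}$ and on $\theta_*=\theta\in B_k$. Put $w=w_k^{\pi_k}[\Delta(\theta,\cdot)]$ and $M=\max w$. If $M=0$, every pair used by $\pi_k$ has zero loss. Assume that $M>0$.

Let $\omega=M-w$. For $z=(s,\pi_k(s))$, put $\xi=\theta_zw-Q_{k,z}w$. The equation for $w$ gives
$$\theta_z\omega-\omega(s)=\Delta(\theta,z)-\xi.$$
By convexity of the square and $\Delta\ge0$,
$$\theta_z(\omega^2)-\omega(s)^2\ge\mathrm{Var}_{\theta_z}(w)+2\omega(s)\big(\Delta(\theta,z)-\xi\big)\ge\mathrm{Var}_{\theta_z}(w)-2M|\xi|.$$
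The function $U=\omega+\omega^2/M$ takes values in $[0,2M]$. By the last two displays and Lemma 3(b),
$$\theta_zU-U(s)\ge\Delta(\theta,z)+\frac{\mathrm{Var}_{\theta_z}(w)}M-3|\xi|\ge\Delta(\theta,z)-\frac{9MSm}{n_{t_k}(z)}.\tag{8}$$

Let $j(z)$ count the visits to $z$ in the episode, excluding its last step. The stopping rule gives $\prod_z(1+j(z)/n_{t_k}(z))<2$, and so $\sum_zj(z)/n_{t_k}(z)<1$. Including the last step,
$$\sum_{t=t_k}^{t_{k+1}-1}\frac{Sm}{n_{t_k}(z_t)}\le Sm+1.$$
Sum (8) up to the bounded stopping time $t_{k+1}$. The conditional expected loss of the episode is at most
$$2M+9M(Sm+1)\le10SmM\le10Sm\,\big\|w_k^{\pi_k}[\Delta(\theta,\cdot)]\big\|_1.$$
The right side is nonnegative and linear in $\Delta(\theta,\cdot)$. Its integral over $B_k$ with respect to $\mu_{t_k}$ is therefore at most
$$10Sm\,\big\|w_k^{\pi_k}[\bar\Delta_k]\big\|_1.\tag{9}$$
By (4), this equals $10Sm\|W_k\|_1$. ∎

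## D Proof of Theorem 2

Let $\hat\Delta_k$ be the sample average and $\hat\pi_k$ the resulting policy. Given the past, the samples are independent of $\theta_*$, so conditioning on them leaves the posterior unchanged. Lemmas 2–4 do not depend on which policies collected the data. The bound (9) holds with $\hat\pi_k$ in place of $\pi_k$.

Put $\epsilon_k=\max_z(\bar\Delta_k(z)-2\hat\Delta_k(z))_+$. By (4) and the optimality of $\hat\pi_k$ for $\hat\Delta_k$,
$$w_k^{\hat\pi_k}[\bar\Delta_k]\le2w_k^{\hat\pi_k}[\hat\Delta_k]+T\epsilon_k\le2w_k^{\pi_k}[\hat\Delta_k]+T\epsilon_k.$$
Given $h_{t_k}$, the first term on the right has mean $2W_k$.

For $0\le u\le1$ we have $e^{-u}\le1-u/2$. Applying this to each sampled loss divided by $b$ gives
$$\mathbb E\Big[\exp\Big(\frac I{2b}\big(\bar\Delta_k(z)-2\hat\Delta_k(z)\big)\Big)\,\Big|\,h_{t_k}\Big]\le1.$$
Hence $\mathbb E[e^{I\epsilon_k/(2b)}\mid h_{t_k}]\le1+SA$. By Jensen's inequality,
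$$\mathbb E[\epsilon_k\mid h_{t_k}]\le2b\log(1+SA)/I.$$

Summing over episodes as in the proof of Theorem 1,
$$G_x(\mathrm{CD})\le2\Lambda\Big(G^*+\frac1T\Big)+\frac{\Lambda\,bT\log(1+SA)}{2I}.$$
Lemma 1 completes the proof. ∎

## E Proof of Theorem 3

*Part (a).* Run CD with the loss $\mathbf 1_{\{s\ne s_1\}}$ until it reaches $s_1$. This loss does not depend on $\theta$, so the procedure does not use the prior. Let $\tau\le T$ be the number of steps it takes.

Fix $\theta$ and make $s_1$ absorbing. Apply the first inequality of Theorem 1, in the generality of Section 4, to the point mass at this modified MDP. It gives
$$\mathbb E[\tau\mid\theta_*=\theta]\le\Lambda\big(\min\{D(\theta),T\}+1/T\big).$$

With $f$ as in Appendix A, we have $\Delta(\theta,z)\le1+\theta_zf-f(s)$, because $V_\theta\ge0$. The expected $\Delta$-loss of these steps is thus at most $\mathbb E\tau+2\bar H$.

On reaching $s_1$, discard the data and start any algorithm designed for $s_1$. Losses are nonnegative, so truncating that run cannot increase its loss. Hence, for every $x$,
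$$G_x^*\le G^*_{s_1}+\Lambda(\bar D+1/T)+2\bar H.$$
Two applications of Lemma 1 give (a).

*Part (b).* We reduce from Hamiltonian Path. Take a graph on $\{1,\dots,d\}$ with $d\ge2$. Let $T\ge2(d+1)$ be a perfect square, and put $\eta=1/(8\sqrt T)$.

The actions are the vertices. The unknown parameter consists of independent fair bits $\beta_1,\dots,\beta_d$. The states are $s_1$, the triples in $\{1,\dots,d\}^2\times\{0,1\}$, and two further states $0$ and $1$. Action $a$ has the following effect.

- From $s_1$ it leads to $(1,a,\beta_a)$.
- From $(i,u,\cdot)$ with $i<d$, it leads to $(i+1,a,\beta_a)$ if $ua$ is an edge, and to $(i+1,a,0)$ otherwise.
- From $(d,u,\cdot)$ it leads to state $0$.
- From state $0$ or $1$, it leads to state $1$ with probability $\frac12-\eta$ if $a\equiv\sum_i\beta_i\pmod2$, and with probability $\frac12+\eta$ if not. With the remaining probability it leads to state $0$.

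States $0$ and $1$ cost $0$ and $1$ respectively. All other states cost $\frac12-\eta$.

Each of these MDPs is weakly communicating, and (1) holds with $J=\frac12-\eta$ and $v$ the indicator of state $1$. Call an action at state $0$ or $1$ *wrong* if its parity differs from that of $\sum_i\beta_i$. Then
$$R_{s_1}(\phi)=2\eta\,\mathbb E[\text{number of wrong actions}]-\mathbb P(s_{T+1}=1).$$
Following a Hamiltonian path reveals every bit. So $|R^*_{s_1}|\le1$ if such a path exists.

Let $F$ be the event that the first $d$ actions of $\phi$ do not form a Hamiltonian path. On $F$ some bit is unseen, so the parity is conditionally uniform. Each later transition contributes at most $16\eta^2$ to the Kullback–Leibler divergence between the two parities, for a total of at most $1/4$. By Pinsker's inequality, each of the last $T-d-1\ge T/2$ actions is wrong with conditional probability at least $1/4$. Therefore
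$$R_{s_1}(\phi)\ge\frac{\sqrt T}{32}\,\mathbb P(F)-1.$$

Here $SA=O(d^3)$. Choose $T$ to be a sufficiently large polynomial in $d$. If the graph has a Hamiltonian path, the assumed regret bound then forces $\mathbb P(F)\le1/2$.

During the first $d$ steps, a posterior sample is obtained by drawing the unseen bits uniformly. We can therefore simulate these steps in polynomial time and check whether they form a Hamiltonian path. This places Hamiltonian Path in RP, so NP = RP. ∎
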